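# Online Scaling with In-Sample Feedback: A Critical Batchsize for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The practical version of `OSGM-SGD`, due to Zhang, Gao, Ye and Udell, learns its stepsize on the mini-batch that produced the step. This paper asks how large that mini-batch has to be. For logistic regression with Gaussian features in dimension $d$ and a scalar stepsize, we find an explicit critical batchsize, which equals $d$ divided by the Bayes error up to universal constants. Below it, the stepsize and the average loss almost surely grow without bound, from every initialization and for every learning rate. On an explicit range of batchsizes starting at the threshold, both remain bounded on average. The divergence disappears if the feedback uses an independent batch. It also disappears, with no extra samples, if the hypergradient is shifted by $1/4$.

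## 1 Introduction

Online scaled gradient methods (`OSGM`) [2, 3] choose a stepsize by online gradient descent on a feedback function that measures the progress of the last step. Zhang, Gao, Ye and Udell [1] recently extended this framework to stochastic gradients. In that setting, progress can be measured on the mini-batch that produced the step or on an independent one.

The guarantees for `OSGM-SGD` in [1] use an independent batch and require small relative gradient noise. The main experiments in [1] reuse the batch, which performs better there. The known obstruction to reuse is a one-dimensional example with two components, in which the iterates oscillate between two points [1, Appendix A]. The authors suggest that such failures are rare in practice.

With exact gradients the two feedbacks coincide, which leads to a quantitative question:

> *How large must a mini-batch be before it can be trusted to evaluate its own step?*

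We answer this question for logistic regression with Gaussian features, when the batchsize $b$ is proportional to the dimension $d$.

- **A sharp threshold.** There is an explicit critical batchsize $b_c$. Below it, the stepsize and the average loss diverge almost surely, at a linear rate. Just above it, they remain bounded on average.
- **Cleaner labels need larger batches.** If $e_0$ is the Bayes error, then $d/(550e_0)<b_c<d/e_0$. The failure therefore occurs on well-conditioned, well-specified problems, even at batchsizes far above the dimension.
- **Two remedies.** An independent batch removes the divergence. So does a constant shift of the in-sample hypergradient, and we identify the smallest shift that works for all batchsizes below $b_c$.

**Structure of the paper.** Section 2 describes the algorithm and the data. Section 3 defines the threshold and states the results. The appendices contain the proofs.

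**Naming conventions.** As in [1], the *stepsize* $\alpha$ multiplies the gradient and the *learning rate* $\eta$ governs the update of $\alpha$. Feedback is *in-sample* if it reuses the batch and *out-of-sample* otherwise.

### 1.1 Related work

**Hypergradient descent.** Gradient-based stepsize adaptation appears in [4, 5], and its analysis through online learning is developed in [2, 3]. With exact gradients of a strongly convex function, a scalar `OSGM` stepsize stays bounded without projection [1, Section 4]. We study when in-sample feedback has a similar self-limiting property.

**Reusing a batch.** The bias caused by reusing a batch has been studied for line searches [6] and for quadratic models [7]. Wang, Yuan, Wu and Ge [8] separate training-based from validation-based stepsize tuning on least squares. These works do not give a threshold for the joint dynamics of the iterate and the stepsize. Our shift is the sufficient decrease term of the Armijo rule, whose stochastic version is analyzed in [9].

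**High-dimensional dynamics.** Deterministic recursions for methods with fresh batches of size proportional to $d$ appear in [11, 12], and our one-step lemma is of this type. Collins-Woodfin et al. [10] derive finite-horizon limits for adaptive stepsizes, including an idealized line search on the population risk. Lavie, Lauditi and Pehlevan [13] find a critical batch ratio separating two edge-of-stability regimes in a solvable model. Our threshold comes from evaluating a step on its own samples, and our statements cover an infinite horizon at a fixed large dimension.

**Logistic regression.** At large stepsizes, gradient descent on the logistic loss approaches the batch perceptron [14], a limit that we also use. On non-separable data it can cycle [15]. The threshold for linear separability of a Gaussian sample is due to Cover [16] and to Candès and Sur [17]. Our threshold is a different one (Example 3.3).

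### 1.2 Notations

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set $c:=1/\sqrt{2\pi}$. The positive and negative parts of $x$ are $x_+$ and $x_-$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^p}$ is the norm of a random variable. Constants $C,C_1,\dots$ do not depend on $d$ or on the state $(x,\alpha)$.

## 2 `OSGM-SGD` on logistic regression

### 2.1 The algorithm

Consider
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E\log\big(1+\exp(-y\langle a,x\rangle)\big).$$
A mini-batch $\xi$ consists of $b$ fresh samples $(a,y)$, and $f_\xi$ is their average loss. With $g=\nabla f_\xi(x)$, define the hypergradient feedback with shift $\delta\in[0,1)$ by
$$h(\alpha)=\frac{f_\zeta(x-\alpha g)-f_\zeta(x)}{\|g\|^2}+\delta\alpha .$$
We study online gradient descent on $h$ over $\alpha\ge0$, in the form
$$
\begin{aligned}
g^k&=\nabla f_{\xi^k}(x^k), & x^{k+1}&=x^k-\alpha_kg^k,\\
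R_k&=\min\Big\{1,\frac{\langle\nabla f_{\zeta^k}(x^{k+1}),g^k\rangle}{\|g^k\|^2}\Big\}, & \alpha_{k+1}&=\big(\alpha_k+\eta(R_k-\delta)\big)_+ .
\end{aligned}\tag{1}
$$

- **In-sample feedback** takes $\zeta^k=\xi^k$. By convexity, the cap at one is never active. With $\delta=0$, iteration (1) is exactly the practical `OSGM-SGD` of [1, Appendix D.2] with hypergradient feedback and candidate set $\{\alpha I:\alpha\ge0\}$.
- **Out-of-sample feedback** takes an independent $\zeta^k$. This differs from the analyzed method of [1] by the cap and by the absence of a null step.

We impose no upper bound on $\alpha$, because the question is whether the feedback supplies one.

### 2.2 Assumptions

The following assumptions hold throughout.

**Assumption 2.1.** The features satisfy $a\sim N(0,I_d)$. The labels $y\in\{\pm1\}$ satisfy $\mathbb P\{y=1\mid a\}=F(\langle a,u\rangle)$ for a unit vector $u$. The link $F:\mathbb R\to(0,1)$ is fixed, nondecreasing and log-concave, with $F(v)+F(-v)=1$.

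This covers the logistic and probit models at every finite signal strength, as well as pure label noise, $F\equiv1/2$.

**Assumption 2.2.** The batchsize satisfies $d/b\to\lambda\in(0,\infty)$ as $d\to\infty$.

## 3 The critical batchsize

### 3.1 The drift of the stepsize

The vector $z=ya$ decomposes as $Vu+z_\perp$, where $V$ has density $2F\varphi$ and $z_\perp$ is an independent standard Gaussian vector in $u^\perp$. Let $Z\sim N(0,1)$ be independent of $V$. A classifier at angle $\theta\in[0,\pi]$ from $u$ has error
$$e(\theta)=\mathbb P\{V\cos\theta+Z\sin\theta<0\},$$
and $e_0:=e(0)$ is the Bayes error. Define $\theta_\star\in(0,\pi/2]$ and the associated constants by
$$\tau=\cos\theta_\star=\frac{\mathbb EV}{2c},\quad s=\sin\theta_\star,\quad e_\star=e(\theta_\star),\quad g_\star=cs,\quad \nu=\frac{g_\star}{e_\star},\quad \sigma^2=\frac{\lambda e_\star}{g_\star^2}.$$

As Appendix B shows, the rescaled iterate $x/\alpha$ has an equilibrium at angle $\theta_\star$ when the stepsize is large. There the population gradient has norm $g_\star$, and $\sigma$ is the relative noise $\|g-\nabla f\|/\|\nabla f\|$.

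Put
$$\rho=\frac{\sigma^2-1}{\sigma^2+1},\qquad t=(1+\rho)\nu,\qquad M=V\cot\theta_\star+Z,\qquad M'=V\cot\theta_\star+Z',$$
where $(Z,Z')$ is a standard Gaussian pair with correlation $\rho$, independent of $V$. The *drift* is
$$\Gamma(\sigma)=\frac{1}{2g_\star}\,\mathbb E\big[(M'+t-M)\,\mathbf 1\{M<0,\ M'+t<0\}\big]-\frac1{1+\sigma^2}.\tag{2}$$

Here $M$ and $M'$ are the rescaled margins of an unused sample before and after a step. A misclassified sample inside the batch gains an additional margin $t$ from its own gradient. The last term of (2) is the drift under out-of-sample feedback, and the first term is the bias caused by reuse.

**Proposition 3.1 (Threshold).** For every link $F$, the following hold.

1. The drift $\Gamma$ is negative on $(0,\sqrt2]$ and strictly increasing on $[1,\infty)$. It has a unique zero $\sigma_c$, and $2<\sigma_c^2<110$.
2. The critical ratio $\lambda_c:=\sigma_c^2g_\star^2/e_\star$ satisfies $e_0<\lambda_c<550e_0$.
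3. As $\sigma\to\infty$, the drift increases to $\Gamma_\infty:=\mathbb P\{M<-2\nu\}/e_\star\le1/4$.

The *critical batchsize* is $b_c:=d/\lambda_c$.

### 3.2 Divergence and stability results

Table 1 summarizes the main theorem.

| Feedback | Batchsize | Stepsize and average loss |
|---|---|---|
| In-sample, $\delta=0$ | $b<b_c$ | diverge almost surely |
| In-sample, $\delta=0$ | $b_c<b\le\sigma_c^2b_c$ | bounded on average |
| In-sample, $\delta=1/4$ | $b\le\sigma_c^2b_c$ | bounded on average |
| Out-of-sample, $\delta=0$ | $b\le\sigma_c^2b_c$ | bounded on average |

*Table 1. The inequalities refer to the limit of $b/d$. For pure label noise, the restriction $b\le\sigma_c^2b_c$ is not needed.*

**Theorem 3.2 (Phase transition).** Fix $\eta>0$ and $\delta\in[0,1)$. Suppose that $\sigma\ge1$ or $F\equiv1/2$. For all sufficiently large $d$, the following hold from every initial state $(x^0,\alpha_0)$.

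1. *In-sample feedback, divergence.* If $\Gamma(\sigma)>\delta$, then almost surely
$$\liminf_{k\to\infty}\frac{\alpha_k}{k}\ge\frac{\eta(\Gamma(\sigma)-\delta)}4,\qquad \liminf_{K\to\infty}\frac1{K^2}\sum_{k\le K}f(x^k)>0 .$$
2. *In-sample feedback, stability.* If $\Gamma(\sigma)<\delta$, then
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\big[\alpha_k^2+f(x^k)\big]\le C.\tag{3}$$
3. *Out-of-sample feedback.* If $\delta=0$, then (3) holds.

The threshold does not depend on $\eta$, so a smaller learning rate cannot prevent the divergence. Parts 1 and 3 use the same data and batchsize, which identifies reuse as its cause.

By Proposition 3.1, a shift stabilizes the method for all $\sigma\ge1$ exactly when $\delta\ge\Gamma_\infty$. The choice $\delta=1/4$ works without knowledge of the link. Stability here means (3), and we do not claim convergence to the minimizer.

**Example 3.3 (Pure label noise).** If $F\equiv1/2$, then $\sigma^2=\pi\lambda$ and $t=2c(1+\rho)$. Identity (4) below gives
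$$2c\,\Gamma=t\,\mathbb P\{Z<0,Z'<-t\}-(1-\rho)\Big[c\,\Phi\Big(\tfrac{t}{\sqrt{1-\rho^2}}\Big)+\varphi(t)\,\Phi\Big(\tfrac{\rho t}{\sqrt{1-\rho^2}}\Big)\Big].$$
Numerical evaluation, which the proofs do not use, gives $\sigma_c\approx3.0$, $b_c\approx0.35d$ and $\Gamma_\infty\approx0.11$. A batch is linearly separable with high probability whenever $\lambda>1/2$ [16]. Separable batches are therefore not enough to cause divergence.

For an arbitrary initialization, the proof of Theorem 3.2 gives no dimension-free bound on the time before growth begins. The next result covers two situations with no waiting time.

**Proposition 3.4 (Immediate growth).** Consider in-sample feedback.

1. *Large initial stepsize.* Suppose $\Gamma(\sigma)>\delta$. For every $\epsilon>0$ there is an $A$ such that, for all large $d$, all $x^0$ and all $\alpha_0\ge A$,
$$\mathbb P\big\{\alpha_k\ge\tfrac12\alpha_0+\tfrac14\eta(\Gamma(\sigma)-\delta)k\ \text{ for all }k\big\}\ge1-\epsilon .$$
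2. *Zero initialization.* There are $\lambda_1,c_1>0$, depending only on $F$, with the following property. If $\lambda\ge\lambda_1$, $\eta\le1/(2\lambda^2)$, $\delta=0$ and $(x^0,\alpha_0)=(0,0)$, then
$$\mathbb P\{\alpha_k\ge c_1\eta k\text{ for all }k\}\to1\quad\text{as }d\to\infty.$$

## 4 Conclusion

On Gaussian logistic regression, in-sample feedback needs a batchsize of order $d/e_0$ to control its stepsize, and the exact threshold is the zero of (2). An independent batch or a constant shift removes this requirement.

Our results leave out informative labels with $\sigma<1$, that is, batches more than $\sigma_c^2$ times the critical size. They also do not treat diagonal stepsizes, anisotropic features or repeated passes over a finite sample. It would be interesting to know how each of these changes the threshold.

# Appendix

## A Proofs of results in Section 3.1

### A.1 Properties of the margins

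Let $X=(V,Z)$, and let $\psi$ and $\Psi$ be the density and distribution function of $M$.

**Lemma A.1.**

1. $\mathbb EXX^\top=I$ and $\mathbb E[X\mathbf 1\{V\cos\theta+Z\sin\theta<0\}]=c(\tau-\cos\theta,-\sin\theta)$.
2. The density $\psi$ is nondecreasing on $(-\infty,0]$, with $\psi(0)=g_\star$. Moreover $1/2\le\nu^2\le1$, and for every $t\ge0$,
$$te_\star\exp(-\nu t-t^2/2)\le t\Psi(-t)\le g_\star/2 .$$
3. $0\le e'(\theta)\le 4\tau e_\star/(5s)$ and $e_\star/5\le e_0\le e_\star$.

*Proof.* **Part 1.** Since $F(v)+F(-v)=1$, an even function of $X$ has the same mean as under the standard Gaussian law. Apply this to $XX^\top$ and to $X\operatorname{sign}(m)$, where $m=V\cos\theta+Z\sin\theta$. Then use $\mathbf 1\{m<0\}=(1-\operatorname{sign}m)/2$.

**Part 2.** A rotation of coordinates gives
$$\psi(x)=2s\varphi(sx)\,\mathbb EF(\tau sx+sZ),$$
which proves the first sentence. Part 1 gives $\int_0^\infty\Psi(-x)\,dx=\mathbb EM_-=g_\star$.

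Marginals and distribution functions of log-concave densities are log-concave [18]. Together with $\psi\le g_\star$ on $(-\infty,0]$, this yields
$$(e_\star-g_\star x)_+\le\Psi(-x)\le e_\star\exp(-\nu x)\qquad(x\ge0).$$
Integrating gives $1/2\le\nu^2\le1$.

The function $\Psi(-x)$ is convex on $[0,\infty)$, so $g_\star\ge\int_0^{2t}\Psi(-x)\,dx\ge2t\Psi(-t)$. For the lower bound, apply Jensen's inequality to
$$\Psi(-t)=\mathbb E[\mathbf 1\{M<0\}\exp(tZ-t^2/2)],$$
using $\mathbb E[Z\mid M<0]=-\nu$.

**Part 3.** In polar coordinates,
$$e'(\theta)=\frac1\pi\int_0^\infty\big[F(r\sin\theta)-F(-r\sin\theta)\big]\,r\exp(-r^2/2)\,dr\in[0,\tau/\pi].$$
Since $e_\star\ge cs$ and $4c/5>1/\pi$, the bound on $e'$ follows. Finally $\tau\theta_\star\le s$, so $e_\star-e_0\le4e_\star/5$. ∎

### A.2 Proof of Proposition 3.1

Let $B(\rho,t)$ be the expectation in (2), and set
$$D(\rho):=2g_\star\Gamma=B(\rho,(1+\rho)\nu)-(1-\rho)g_\star .$$
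Define
$$
\begin{aligned}
Q&=\mathbb P\{M<0,M'<-t\}, & I_1&=\psi(-t)\,\mathbb P\{M<0\mid M'=-t\},\\
J&=\psi(-t)\,\mathbb E[M_-\mid M'=-t], & I_2&=g_\star\,\mathbb P\{M'<-t\mid M=0\}.
\end{aligned}
$$
Given $V$, the density $p(m,m')$ of $(M,M')$ satisfies $(m'-m)p=(1-\rho)(\partial_m-\partial_{m'})p$. It also satisfies Price's identity $\partial_\rho p=\partial_m\partial_{m'}p$ [19]. Integration by parts gives $B=tQ-(1-\rho)(I_1-I_2)$ and $\partial_\rho B=I_1-I_2$, while $\partial_tB=Q-J$. Hence
$$D=tQ-(1-\rho)(g_\star+I_1-I_2),\qquad D'=g_\star+I_1-I_2+\nu(Q-J).\tag{4}$$

**A comparison.** Condition on $M'=x\le0$. The law of $Z'$ is then $N(s^2x,\tau^2)$ reweighted by $F(V)$, which is nonincreasing in $Z'$ on this line. If $\tau=0$, then simply $Z'=x$. In both cases $Z'$ is stochastically dominated by $N(0,\tau^2)$.

Now $M'-M$ is $(1-\rho)Z'$ plus an independent $N(0,1-\rho^2)$ variable. It is therefore dominated by a centered Gaussian of variance at most $2(1-\rho)$.

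Use this at $x=0$, together with the exchangeability of $(M,M')$ and $\nu^2\ge1/2$. Use it also at $x=-t$, where $M_-\le t\mathbf 1\{M<0\}+(M'-M)_+$. We obtain
$$g_\star-I_2\ge g_\star\Phi\Big(\frac{1+\rho}{2\sqrt{1-\rho}}\Big),\qquad J\le tI_1+\omega\psi(-t),\quad\text{where }\omega:=\sqrt{\frac{1-\rho}\pi}.\tag{5}$$

**Monotonicity.** Let $\rho\ge0$. We have $I_1\le\psi(-t)\le\min\{g_\star,e_\star/t\}$ and $\nu t\le1+\rho$. Therefore
$$\nu J-I_1\le g_\star\frac{(\nu t-1)_++\omega}{\max\{1,\nu t\}}\le g_\star\frac{\rho+\omega}{1+\rho}\le\frac23g_\star .$$
The last step uses $3\omega\le2\sqrt{1-\rho}\le2-\rho$. By (4) and (5), $D'\ge g_\star(\Phi(1/2)-2/3)>0$.

**Signs.** Lemma A.1, (4) and (5) give
$$\frac D{g_\star}\le\frac12-(1-\rho)\,\Phi\Big(\frac{1+\rho}{2\sqrt{1-\rho}}\Big).$$
The right side is negative for $\rho\le0$. It is also negative for $\rho=1/3$, which corresponds to $\sigma^2=2$, because $\Phi(0.8)>3/4$.

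Removing the condition $M<0$ from $B$ adds only negative values, so $B\ge t\Psi(-t)-(1-\rho)\psi(-t)$. Since $t\le2$,
$$D\ge g_\star\big[(1+\rho)\exp(-4)-2(1-\rho)\big].$$
This is positive when $\sigma^2\ge110>2\exp(4)$, which completes part 1.

Part 2 follows from $\lambda_c=\sigma_c^2\nu^2e_\star$ and Lemma A.1. As $\rho\to1$, we have $D\to2\nu\Psi(-2\nu)\le g_\star/2$, which proves part 3. ∎

## B Proofs of results in Section 3.2

### B.1 Proof sketch and lemmas

Lemma B.1 reduces one step to a deterministic map of two coordinates. Lemma B.2 shows that, at large stepsizes, this map has a global attractor at which the drift is $\Gamma$. Lemma B.3 controls atypical batches, which occur infinitely often when $d$ is fixed. A martingale argument then gives divergence, and a potential function gives stability.

Write $[x]=(\langle x,u\rangle,\|x-\langle x,u\rangle u\|)$ and $w(m)=1/(1+\exp m)$. A superscript $+$ denotes the value after one step.

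**Lemma B.1 (One step).** Let $d\to\infty$ along a sequence of states with $[x]/S\to v=(p,q)$ and $\alpha/S\to\bar\alpha<\infty$. Assume one of the following:

- $S=1$, in which case put $\bar w=w$;
- $S\to\infty$ and $v\ne0$, in which case put $\bar w(m)=\mathbf 1\{m<0\}$.

Let $Y\sim N(0,1)$ be independent of $X$, and set
$$m=\langle v,X\rangle,\quad G=\mathbb E[\bar w(m)X],\quad\varsigma^2=\lambda\mathbb E[\bar w(m)^2],\quad\Delta=\langle G,X\rangle+\varsigma Y+\lambda\bar w(m).$$
For out-of-sample feedback, omit the last term of $\Delta$. Then, in probability,
$$\frac{[x^+]}S\to\Big(p+\bar\alpha G_1,\sqrt{(q+\bar\alpha G_2)^2+\bar\alpha^2\varsigma^2}\Big),\qquad R\to\frac{\mathbb E[\bar w(m+\bar\alpha\Delta)\Delta]}{\|G\|^2+\varsigma^2},$$
and $\langle g,x\rangle/S\to-\langle G,v\rangle$.

Since the lemma holds along every sequence of states, it can be iterated for any fixed number of steps. For $S\to\infty$, write $v=r(\cos\theta,\sin\theta)$. Lemma A.1 gives
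$$G=c(\tau-\cos\theta,-\sin\theta),\qquad\varsigma^2=\lambda e(\theta),\qquad-\langle G,v/r\rangle\ge c(1-\tau).\tag{6}$$
Two values of $\bar\alpha$ will be used in this case.

- For $\bar\alpha=0$, the limit of $R$ is $1$ with in-sample feedback. With out-of-sample feedback it is at least $c^2(1-\tau)^2/(1+\lambda)$.
- For $\bar\alpha=1$, denote the limits of $[x^+]/S$ and $R$ by $T(v)$ and $\gamma(v)$. Both are continuous on $v\ne0$, and $\gamma(v)$ and $T(v)-v$ are bounded. As $r\to\infty$, uniformly in $\theta$, $\gamma(v)$ approaches the value for $\bar\alpha=0$, and $\|T(v)\|-r$ approaches $\langle G,v/r\rangle$.

**Lemma B.2 (Attractor).** Suppose that $\sigma\ge1$ or $F\equiv1/2$, and let $v_\star=\frac c2(1+\sigma^2)(\tau,s)$.

1. The point $v_\star$ is fixed by $T$. For every neighborhood $\mathcal U$ of $v_\star$ and every $r_1$, there is an $N_0$ such that each orbit of $T$ spends at most $N_0$ steps in $\{\|v\|\le r_1\}\setminus\mathcal U$.
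2. With in-sample feedback, $\gamma(v_\star)=\Gamma(\sigma)$. With out-of-sample feedback, $\gamma(v_\star)=-1/(1+\sigma^2)$.

**Lemma B.3 (Uniform bounds).** There are constants $C_1,C_2\ge1$ with the following properties.

1. With probability $1-o(1)$ as $d\to\infty$, uniformly over all states, $|R|\le C_1$, $\|g\|\le C_1$ and $\|x^+\|\ge\alpha/C_1$.
2. For in-sample feedback, all large $d$ and all states with $x\ne0$,
$$\max\Big\{\|R\|_{L^{5/4}},\ \big\|\alpha/\|x^+\|\big\|_{L^{5/4}}\Big\}\le C_2+\frac{\alpha}{4\|x\|}.$$

**Tracking.** We use these lemmas together in the following way. Fix $N$ and let $d,\alpha_0\to\infty$, with $x^0$ arbitrary. Condition on a first step that satisfies Lemma B.3(1). Every sequence of resulting states has a subsequence of one of two types:

- $[x^1]/\alpha_0\to v\ne0$. Then $[x^{j+1}]/\alpha_0\to T^j(v)$ and $R_{j+1}\to\gamma(T^j(v))$ for $j<N$.
- $\|x^1\|/\alpha_0\to\infty$ and $[x^1]/\|x^1\|$ converges. Then the next $N$ steps are described by Lemma B.1 with $\bar\alpha=0$.

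Consequently, a bound that holds with uniform slack for all these limits holds for the algorithm with probability tending to one, uniformly in $x^0$.

### B.2 Proof of Proposition 3.4

**Part 1.** Put $\Gamma'=\Gamma(\sigma)-\delta>0$. This forces $\sigma>1$, so Lemma B.2 applies. Write $R_k=\tilde R_k-H_k$, where $\tilde R_k=\max\{R_k,-C_1\}$.

The function $\gamma$ is close to $\Gamma$ near $v_\star$ and close to $1>\Gamma$ near infinity. By Lemma B.2 and tracking, we can fix $N$ so that $\sum_{j<N}(\tilde R_j-\delta)\ge\frac78N\Gamma'$ with probability tending to one. This sum is bounded. Hence there is an $A_0\ge\eta$ such that, for large $d$,
$$\mathbb E_k\sum_{j=k}^{k+N-1}(\tilde R_j-\delta)\ge\tfrac34N\Gamma'\qquad\text{whenever }\alpha_k\ge A_0.\tag{7}$$
Here $\mathbb E_k$ conditions on the history before step $k$.

Let $\beta_k=\alpha_k/\|x^k\|$ and suppose $\alpha_k\ge A_0$. Since $\alpha_{k+1}\le2\alpha_k$, Lemma B.3 and Hölder's inequality give
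$$\big(\mathbb E_k\beta_{k+1}^{5/4}\big)^{4/5}\le2C_2+\tfrac12\beta_k,\qquad\mathbb E_kH_k\le o(1)(1+\beta_k).\tag{8}$$
With $\kappa=\Gamma'/(12C_2)$ and $d$ large, it follows that
$$\mathbb E_k[H_k+\kappa\beta_{k+1}]\le\kappa\beta_k+\Gamma'/4.\tag{9}$$

With probability $1-o(1)$, the first step gives $\beta_1\le2C_1$ and $\alpha_1\ge\alpha_0-C$. Condition on such a step, and let $k_0$ be the first time at which $\alpha_k<A_0$. By (8) and Lemma B.3(2), the variables $\beta_{k+1}\mathbf 1\{k<k_0\}$ and $H_k\mathbf 1\{k<k_0\}$ are bounded in $L^{5/4}$, uniformly in $k\ge1$ and in $d$.

Sum (7) over consecutive blocks and telescope (9). The projection in (1) can only increase the stepsize, so
$$\alpha_k\ge\alpha_0-C+\tfrac12\eta\Gamma'k+\mathcal M_k\qquad(k\le k_0).$$
Here $\mathcal M_k$ is the sum of two stopped martingales, one indexed by blocks and one by steps. Their increments are uniformly bounded in $L^{5/4}$.

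For $1\le p\le2$, the $p$th absolute moment of a martingale started at zero is at most twice the sum of those of its increments [20]. Doob's inequality then gives $\mathbb E\max_{j\le k}|\mathcal M_j|^{5/4}\le Ck$. A union bound over dyadic ranges yields
$$\mathbb P\big\{|\mathcal M_k|>\tfrac14A+\tfrac14\eta\Gamma'k\text{ for some }k\big\}\le C\sum_{i\ge0}\frac{2^i}{(A+2^i)^{5/4}}\le CA^{-1/4}.$$
Outside this event and for large $A$, we have $\alpha_k\ge\alpha_0/2+\eta\Gamma'k/4\ge A_0$ for all $k\le k_0$. Thus $k_0=\infty$, which proves part 1.

**Part 2.** Follow the deterministic recursion for $(p,q,\alpha)$ given by Lemma B.1 with $S=1$. It satisfies $\|G\|\le1$ and $\lambda e_0/4\le\varsigma^2\le\lambda$. Put $\mu=\lambda\alpha$ and $\kappa=e_0/32$, and assume $\lambda\ge1/\kappa$.

We claim that $q\ge\kappa(\mu-1)$ at all times. This holds initially, and $\mu^+\le\mu+1/(2\lambda)$. There are three cases.

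- If $\mu\le1/2$, then $\mu^+\le1$.
- If $q>2\kappa\mu$, then $q^+\ge q-\alpha\ge\kappa\mu$.
- Otherwise $(q^+)^2\ge q^2-2\alpha q+8\kappa\alpha\mu\ge(q+\kappa\alpha)^2$, and $\alpha\ge\mu^+-\mu$.

In each case the claim is preserved.

Write $\Delta=\lambda w(m)+\Xi$, so that $\mathbb E\Xi^2\le1+\lambda$. The event $\{pV\le0,\ Z\le-2/\kappa,\ \Xi\le\lambda\}$ has probability at least
$$p_0:=e_0\Phi(-2/\kappa)-(1+\lambda)/\lambda^2.$$
On this event the claim gives $m\le0$ and $m+\alpha\Delta\le2$. Therefore
$$\mathbb E[w(m+\alpha\Delta)\Delta]\ge\tfrac12\lambda w(2)p_0-\sqrt{1+\lambda}.$$
The denominator in the limit of $R$ is at most $1+\lambda$. So for all $\lambda$ above some $\lambda_1>\lambda_c$, every limiting value of $R_k$ exceeds a constant $c_0(F)>0$.

For each fixed $K$, it follows that $\alpha_k\ge c_0\eta k$ for all $k\le K$, with probability tending to one. Choose $K$ with $c_0\eta K\ge A$ and apply part 1 from time $K$. Since $\epsilon$ is arbitrary and $\Gamma$ is increasing, part 2 follows. ∎

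### B.3 Proof of Theorem 3.2

Let $\mathbf Z$ be the $b\times d$ matrix with rows $z_i=y_ia_i$, and put $L=\|\mathbf Z\|/\sqrt b$. The function $f_\xi$ is $L$-Lipschitz and $L^2/4$-smooth. The singular values of $\mathbf Z$ are those of a standard Gaussian matrix. Hence every fixed moment of $L$ is bounded uniformly in $d$, and $L\le C$ with probability $1-o(1)$.

**Part 1.** Take $A$ from Proposition 3.4(1) with $\epsilon=1/2$, and fix a large $d$. The event $L^2\le2(1-\delta)/A$ has a positive probability that does not depend on the state. If it occurs while $\alpha\le A$, then
$$R\ge1-\alpha L^2/4\ge(1+\delta)/2,$$
so the stepsize increases by at least $\eta(1-\delta)/2$. A run of such batches, of fixed length, takes the stepsize to at least $A$.

Thus the event $\{\liminf\alpha_k/k\ge\eta\Gamma'/4\}$ has probability bounded away from zero, uniformly over initial states. It is invariant under time shifts. The Markov property and Lévy's zero-one law show that its probability is one.

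By (6), $f(x)\ge\mathbb E\langle z,x\rangle_-\ge c(1-\tau)\|x\|$. By Lemma B.3(1), the event $\|x^{k+1}\|\ge\alpha_k/C_1$ has conditional probability at least $1/2$. By the strong law for bounded martingale differences, it occurs for at least a third of the indices in $[K/2,K)$, for all large $K$. This proves the statement about the loss.

**Parts 2 and 3.** In both cases $\gamma(v_\star)<\delta$. Define the potential
$$U_k=\alpha_k^2+C_0\|x^k\|,\qquad C_0=\frac{2(2\eta+1)}{c(1-\tau)},$$
and put $\mathcal Y=(U_N-U_0)/(1+\alpha_0)$. We claim that, for a suitable fixed $N$, $\mathbb P\{\mathcal Y\le-1\}\to1$ whenever $d,U_0\to\infty$. After passing to a subsequence, there are two cases.

*Case 1: $\|x^0\|/(1+\alpha_0)\to\infty$.* Apply Lemma B.1 with $S=\|x^0\|$ and $\bar\alpha=0$. There is a fixed $\epsilon_1>0$ such that, with probability tending to one, all $j<N$ satisfy
$$R_j-\delta\ge\epsilon_1,\qquad\|x^{j+1}\|-\|x^j\|\le-\tfrac12c(1-\tau)\alpha_j .$$
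Also $\alpha_{j+1}^2-\alpha_j^2\le2\eta\alpha_j+\eta^2$. For large $N$, it follows that
$$U_N-U_0\le N\eta^2-\sum_{j<N}(\alpha_0+j\eta\epsilon_1)\le-(1+\alpha_0).$$

*Case 2: $\|x^0\|/(1+\alpha_0)$ is bounded.* Then $\alpha_0\to\infty$. With probability tending to one, the first step contributes at most a constant to $\mathcal Y$. By tracking, each later step contributes in the limit
$$2\eta(\gamma(v)-\delta)+C_0(\|T(v)\|-\|v\|),$$
evaluated along an orbit of $T$. This function is bounded, and it lies below a negative constant both near $v_\star$ and near infinity. By Lemma B.2, the total is at most $-2$ for large $N$, uniformly over orbits. This proves the claim.

We have $\alpha_j\le\alpha_0+j\eta$, and each $\|g^j\|$ is at most the constant $L$ of its batch. Hence $\tilde{\mathcal Y}=\max\{\mathcal Y,-1\}$ has uniformly bounded second moment, and $\mathbb E\tilde{\mathcal Y}\to-1$. Moreover,
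$$U_N^2-U_0^2\le2(1+\alpha_0)U_0\tilde{\mathcal Y}+(1+\alpha_0)^2\tilde{\mathcal Y}^2,$$
and $1+\alpha_0=o(U_0)$. Thus $\mathbb EU_N^2\le U_0^2-U_0$ when $d$ and $U_0$ are large. For bounded $U_0$, we have $\mathbb EU_N^2\le C$. In all states, therefore,
$$\mathbb E_kU_{k+N}^2\le U_k^2-U_k+C.$$
Summing over $k<K$ gives $\sum_{k<K}\mathbb EU_k\le\sum_{j<N}\mathbb EU_j^2+CK$. Since $f(x)\le\log2+\|x\|$, this proves (3). ∎

### B.4 Proof of lemmas

#### B.4.1 Proof of Lemma B.1

Choose an orthonormal basis that starts with $u$ and in which $x=([x],0,\dots,0)$. The first two coordinates of the $z_i$ are independent copies $X_i$ of $X$. The remaining coordinates form an independent standard Gaussian matrix $\mathbf Z_\perp$.

The weights $W_i=w(\langle z_i,x\rangle)$ depend only on the $X_i$, and
$$-g=(\hat G,\ \mathbf Z_\perp^\top W/b),\qquad\hat G=\frac1b\sum_iW_iX_i .$$
Let $\hat W=W/\|W\|$ and $\chi=\|\mathbf Z_\perp^\top\hat W\|$. Then $\chi^2$ is chi-squared with $d-2$ degrees of freedom. Given the $X_i$, the matrix $(I-\hat W\hat W^\top)\mathbf Z_\perp$ is independent of $\mathbf Z_\perp^\top\hat W$. We may therefore write
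$$-\langle z_i,g\rangle=\langle\hat G,X_i\rangle+\frac{\|W\|\chi}bY_i+\frac{\chi^2-\chi\langle\mathbf Y,\hat W\rangle}bW_i,\tag{10}$$
where $\mathbf Y=(Y_i)\sim N(0,I_b)$ is independent of $\chi$ and of the $X_i$. For the samples of an independent batch, (10) holds without its last term.

By the law of large numbers, the three coefficients in (10) converge to $G$, $\varsigma$ and $\lambda$. This gives the limits of $[x^+]/S$ and $\langle g,x\rangle/S$, and shows that $\|g\|^2\to\|G\|^2+\varsigma^2$.

Let $(m_i,\Delta_i)$ be the independent copies of $(m,\Delta)$ built from $(X_i,Y_i)$. Then $\frac1b\sum_i(\langle z_i,g\rangle+\Delta_i)^2\to0$ in probability. For each $i$, also
$$w(\langle z_i,x^+\rangle)-\bar w(m_i+\bar\alpha\Delta_i)\to0\quad\text{in probability}.$$
When $S\to\infty$, this uses that $m+\bar\alpha\Delta$ has no atom at zero. These differences are bounded and identically distributed, so their mean square over $i$ tends to zero.

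The numerator of $R$ is $-\frac1b\sum_iw(\langle z_i,x^+\rangle)\langle z_i,g\rangle$, summed over the evaluation batch. By Cauchy–Schwarz and the law of large numbers, it converges to $\mathbb E[\bar w(m+\bar\alpha\Delta)\Delta]$. Since $\bar w$ is nonincreasing, this limit is at most $\mathbb E[\bar w(m)\Delta]\le\|G\|^2+\varsigma^2$. The cap in (1) therefore has no effect in the limit. ∎

#### B.4.2 Proof of Lemma B.2

**Part 1.** In this part, measure lengths in units of $c$. Then $\|v_\star\|=r_\star:=(1+\sigma^2)/2$ and
$$T(v)=\Big(p-\cos\theta+\tau,\ \sqrt{(q-\sin\theta)^2+n(\theta)^2}\Big),\qquad n(\theta)=\sigma s\sqrt{e(\theta)/e_\star}.$$
Substitution shows that $T(v_\star)=v_\star$.

Let $\omega=|\theta-\theta_\star|$ and $\ell=\|v/r-v_\star/r_\star\|=2\sin(\omega/2)$. We have $\langle v-v_\star,\,v/r-v_\star/r_\star\rangle=(r+r_\star)\ell^2/2$. The reverse triangle inequality in the second coordinate gives
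$$\|T(v)-v_\star\|^2\le\|v-v_\star\|^2-(r+r_\star-1)\ell^2+(n(\theta)-n(\theta_\star))^2.\tag{11}$$

We bound the last term using Lemma A.1(3). If $\theta\ge\theta_\star$, then
$$\frac{n(\theta)-n(\theta_\star)}\sigma\le s\Big(\sqrt{1+\tfrac{4\omega}{5s}}-1\Big)\le\sqrt{1+\tfrac45\omega}-1\le\frac\ell2 .$$
The last step follows from $\arcsin x\le x+(\pi/2-1)x^2$ on $[0,1]$. If $\theta<\theta_\star$, then $\tau\omega\le\omega\cos\omega\le\ell$, and so
$$\frac{n(\theta_\star)-n(\theta)}\sigma\le\frac{4\tau\omega/5}{1+1/\sqrt5}\le\frac\ell{\sqrt3}.$$
For $\sigma\ge1$, inequality (11) now gives
$$\|v-v_\star\|^2-\|T(v)-v_\star\|^2\ge\begin{cases}(r-\frac14)\ell^2,&\theta\ge\theta_\star,\\[2pt](r-\frac13)\ell^2,&\theta<\theta_\star.\end{cases}\tag{12}$$

Suppose $\sigma\ge1$. After one step, every orbit satisfies $q\ge s/\sqrt5$. In particular, $\theta<\theta_\star$ implies $r>1/\sqrt5>1/3$.

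We show that eventually $r\ge r_0:=1/\sqrt{15}>1/4$. If $s^2\ge1/3$, this follows from $r\ge q$. Otherwise $\tau>\sqrt{2/3}$, and we use three facts about $p$.

- If $p<r_0$, then $\cot\theta<1/(\sqrt3s)<\cot\theta_\star$, so $p$ increases by at least a fixed amount.
- If $\theta\ge\theta_\star$, then $p^+\ge p$.
- If $\theta<\theta_\star$, then $p^+=\tau+(r-1)\cos\theta\ge\tau-1+1/\sqrt5>r_0$.

Hence $p$ reaches $[r_0,\infty)$ and stays there.

By (12), each orbit is bounded and satisfies $\theta\to\theta_\star$. Its second coordinate then obeys
$$q^+=\sqrt{(q-s)^2+\sigma^2s^2}+o(1).$$
The map on the right is a contraction on bounded sets, with fixed point $r_\star s$. The orbit therefore converges to $v_\star$. By (12), small balls around $v_\star$ are invariant.

Now suppose $F\equiv1/2$, with any $\sigma>0$. Then $n\equiv\sigma$, $(r^+)^2=(r-1)^2+\sigma^2$ and $p^+=(1-1/r)p$. Thus $r\to r_\star>1/2$ and $p\to0$. Small balls around $v_\star$ are invariant by (11).

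In both cases, $T$ maps $\{0<\|v\|\le r_1\}$ into a compact subset of $\{q>0\}$. Each point of this subset eventually enters an open invariant ball contained in $\mathcal U$. By continuity and compactness, the entrance times are uniformly bounded.

**Part 2.** Return to the original units. The second coordinate of $v_\star$ is $q_\star=g_\star/(1-\rho)$. At $v_\star$ we have
$$G=(0,-g_\star),\qquad\varsigma=\sigma g_\star=q_\star\sqrt{1-\rho^2},\qquad\lambda=q_\star t,\qquad\|G\|^2+\varsigma^2=2g_\star q_\star .$$
With $Z'=\rho Z+\sqrt{1-\rho^2}\,Y$, it follows that
$$m=q_\star M,\qquad m+\Delta=q_\star\big(M'+t\mathbf 1\{M<0\}\big).$$
The term containing $t$ is absent for out-of-sample feedback.

Lemma A.1(1) gives
$$\mathbb E[(M'-M)\mathbf 1\{M'<0\}]=(1-\rho)\,\mathbb E[Z'\mathbf 1\{M'<0\}]=-(1-\rho)g_\star .$$
Dividing by $2g_\star$ proves the out-of-sample formula.

By exchangeability, $\mathbb E[(M'-M)\mathbf 1\{M<0,M'<0\}]=0$. So for in-sample feedback, the event $M>0$ contributes the same amount $-1/(1+\sigma^2)$ to $\gamma(v_\star)$. The event $M<0$ contributes the first term of (2). ∎

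#### B.4.3 Proof of Lemma B.3

Keep $W$ and $\chi$ from Section B.4.1, and now write $m_i=\langle z_i,x\rangle$ and $\Delta_i=-\langle z_i,g\rangle$. We have
$$\frac{\|W\|\chi}b\le\|g\|\le\frac{\|W\|\|\mathbf Z\|}b,\qquad\|x^+\|\ge\frac{\alpha\|W\|\chi}b.\tag{13}$$

Let $\mathcal E$ be the event that at least $e_0b/2$ of the margins $m_i$ are nonpositive. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le\exp(-e_0b/8)$. On $\mathcal E$ we have $\|W\|^2\ge e_0b/8$, so both $1/\|g\|$ and $\alpha/\|x^+\|$ are at most $C\sqrt b/\chi$. Also $|R|\le L'/\|g\|$, where $L'$ is the Lipschitz constant of the evaluation batch. This proves part 1, and it bounds the contribution of $\mathcal E$ to part 2 by a constant.

To treat $\mathcal E^c$, let $\underline m$ be the second smallest of the $|m_i|$. We show that
$$|R|\le\Theta\,(1+\alpha/\underline m),\qquad\|x\|\le\Theta\|x^+\|,\tag{14}$$
where $\Theta$ is bounded by a fixed polynomial in $b$, $\|\mathbf Z\|$, $1/\chi$ and $\max_i1/\|z_i\|$. The second inequality follows from (13), since
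$$\|x\|\le\|x^+\|+\alpha\|g\|\le(1+\|\mathbf Z\|/\chi)\|x^+\|.$$

If some $m_i\le1$, then $\|W\|\ge1/4$ and $|R|\le4bL/\chi$. Suppose instead that all $m_i>1$, and let $j$ index the smallest margin. Then
$$0\le1-R=\frac1{b\|g\|^2}\sum_i\big(w(m_i)-w(m_i+\alpha\Delta_i)\big)\Delta_i .$$
For $m>0$ we have $|w(m)-w(m+x)|\le2|x|/m$. This is immediate if $|x|\ge m/2$, and otherwise it follows from $|w'|\le\exp(-m/2)$ on the segment. Hence the indices $i\ne j$ contribute at most $2\alpha L^2/\underline m$ to $1-R$. For the index $j$ there are two cases.

- If $\Delta_j\ge0$, its contribution is at most $W_j\Delta_j/(b\|g\|^2)\le\|\mathbf Z\|/\chi$, by (13).
- If $\Delta_j<0$, then $W_j\|z_j\|\le\|\sum_{i\ne j}W_iz_i\|\le\sqrt b\,\|\mathbf Z\|\exp(-\underline m)$. Since $W_j\ge\exp(-m_j)/2$, we get $\underline m-m_j\le\log\Theta_1$, where $\Theta_1=2\sqrt b\,\|\mathbf Z\|/\|z_j\|$. As $m_j>1$, this implies $\underline m\le\Theta_1m_j$. The contribution is therefore at most $2\alpha L^2\Theta_1/\underline m$.

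This proves (14).

The variables $|m_i|/\|x\|$ are independent absolute values of standard Gaussians. Thus $\mathbb P\{\underline m\le\epsilon\|x\|\}\le b^2\epsilon^2$, and the $L^{3/2}$ norm of $\|x\|/\underline m$ is at most polynomial in $d$. For large $d$, so is $\|\Theta\|_{L^{15}}$.

Apply Hölder's inequality with $\frac45=\frac1{15}+\frac1{15}+\frac23$. The contribution of $\mathcal E^c$ to either norm in part 2 is at most
$$\mathbb P(\mathcal E^c)^{1/15}\,d^{\,C}\,(1+\alpha/\|x\|)=o(1)\,(1+\alpha/\|x\|).$$
This proves part 2. ∎
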